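# Gradient Preconditioning without Descent: Nonconvex Convergence from Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual preconditioned gradient descent (DPGD) is designed for objectives whose gradient is not Lipschitz. Its known nonconvex guarantees at a fixed step size rest on a descent inequality. Already for $(uv-1)^2$, that inequality fails for every preconditioner and every step size. In this paper, we prove the $O(1/T)$ stationarity rate under conditions that let the objective increase by arbitrary amounts. It follows that, with power or relativistic preconditioners, a single step size works from every starting point for two classes of problems: deep diagonal networks with nonconvex losses of polynomial growth, and unregularized matrix factorization with smooth convex losses of quadratic growth. For generic two-layer linear regression, every run converges and almost every run converges to a global minimizer. Our range of preconditioner exponents is exact, and the result becomes false for three dense layers.

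## 1 Introduction

On an objective that grows faster than a quadratic, the step size of gradient descent (GD) must shrink as the initialization grows. Nonlinear preconditioning aims to remove this dependence. Maddison et al. (2021) introduced DPGD for convex problems. The paper *Gradient Preconditioning for Non-Lipschitz Smooth Nonconvex Optimization*, cited below as [GP], proved an $O(1/T)$ nonconvex rate under a *generalized descent condition*, and treated univariate polynomials as an application.

The examples that motivate [GP], however, are products of parameters. For $\frac12(uv)^2$ it observes numerically that the descent condition holds on most of the plane, with a transition at the preconditioner exponent $4/3$. Its theorem does not cover a run that visits the remaining points. No preconditioner eliminates those points, because the curvature is unbounded on the set of minimizers, where the gradient carries no information about it.

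We show that descent is not needed. The part of a step that overshoots also reduces the imbalance between the factors, and this bounds the total amount of overshooting.

**Contributions.** The algorithm is unchanged throughout: it has a fixed step size and uses no line search, regularizer or rebalancing. We provide:

- Two convergence theorems that do not require descent. The first contains Theorem 3.2 of [GP] as a special case, with the same constant.
- Step sizes independent of the initialization for diagonal networks of any depth and for matrix factorization of any size and rank. For factorization, the constant in the rate is quadratic in $\|x_0\|$, although $f(x_0)$ can be quartic.
- Counterexamples showing that the exponent range, the quadratic dependence in the summed bound, and the restriction to two dense layers cannot be improved.

## 2 Background

We minimize a continuously differentiable $f$ with $f_\star=\inf f>-\infty$. The Euclidean or Frobenius norm is $\|\cdot\|$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.

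### 2.1 Dual Preconditioned Gradient Descent

**Algorithm.** A *preconditioner* is a differentiable, strictly convex $k$ with $k(0)=0$ and $\nabla k(0)=0$. DPGD with step size $\gamma>0$ is

$$x_{i+1}=x_i-\gamma\nabla k(g_i),\qquad g_i=\nabla f(x_i).$$

Stationarity is measured by the Bregman divergence $D_k(0,p)=\langle\nabla k(p),p\rangle-k(p)$. Our applications use the power preconditioners considered in [GP],

$$k_A(p)=\tfrac1A\big((1+\|p\|^2)^{A/2}-1\big),\qquad 1\le A\le2.$$

Here $A=1$ is the relativistic preconditioner and $A=2$ is GD. The update becomes

$$x_{i+1}=x_i-t_ig_i,\qquad t_i=\gamma(1+\|g_i\|^2)^{A/2-1}.\tag{1}$$

The map $\nabla k_A$ is 1-Lipschitz. Every preconditioner with this property satisfies the standard bounds

$$\tfrac12\|\nabla k(p)\|^2\le D_k(0,p)\le\min\big\{\tfrac12\|p\|^2,\ \langle\nabla k(p),p\rangle\big\}.\tag{2}$$

**Known nonconvex rates.** Theorem 3.2 of [GP] states that the generalized descent condition

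$$f(x_{i+1})\le f(x_i)-\eta D_k(0,g_i)\tag{3}$$

implies $\min_{i\le T}D_k(0,g_i)\le (f(x_0)-f_\star)/(\eta(T+1))$.

### 2.2 Generalized Smoothness and Balancing

Subsequent work covers proximal terms (Laude & Patrinos, 2022), further preconditioners (Oikonomidis et al., 2025a), momentum and noise (Oikonomidis et al., 2025b), and saddle avoidance (Bodard & Patrinos, 2025). This theory is built on anisotropic smoothness, which yields (3). Bodard & Patrinos verify their condition for phase retrieval and some factorization formulations. Analyses of clipping bound the Hessian by a function of the gradient norm (Zhang et al., 2020; Li et al., 2023). Proposition 4.1 below shows that neither type of assumption holds for unregularized asymmetric factorization. Iwade et al. (2026) use local assumptions and adaptive step sizes to obtain asymptotic stationarity for level-bounded weakly convex objectives.

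A separate literature studies GD on products. Gradient flow conserves the imbalance between layers (Du et al., 2018), while discrete steps can reduce it (Wang et al., 2022; Kreisler et al., 2023). Arora et al. (2022) identify a related drift of normalized GD near a manifold of minimizers in the small-step limit. Convergence theorems for GD, including those of Liang & Montúfar (2025), Gan (2026), Moon (2026) and Zhang & Peyré (2026), tie the step size to the initialization. We take the balancing idea from this literature. To our knowledge, it has not previously given a rate from all initializations at one step size.

## 3 Convergence of DPGD without Descent

Consider a step $(\delta_u,\delta_v)=-t\nabla f$ on $f=\frac12(uv-1)^2$. Since $u\delta_u=v\delta_v$,

$$(u+\delta_u)^2-(v+\delta_v)^2=u^2-v^2-\delta_v^2+\delta_u^2.$$

When $u$ is large, the curvature $u^2$ makes $\delta_v$ overshoot. That same component lowers $u^2-v^2$, while the other component raises it. The following definition records this structure.

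**Definition 3.1.** Let $\beta\ge0$. A function $Q\ge0$ is a **$\beta$-budget** for a run if every step has a splitting $x_{i+1}-x_i=a_i+b_i$, with $a_i\perp b_i$, such that

$$Q(x_{i+1})\le Q(x_i)-\|b_i\|^2+\beta\|a_i\|^2.\tag{4}$$

When $\beta=0$, the curvature along $b_i$ can be dropped from the descent condition.

**Theorem 3.2.** *Suppose a run of DPGD has a $0$-budget $Q$ and, for some $\eta>0$,*

$$f(x_i+a_i)+\langle g_i,b_i\rangle\le f(x_i)-\eta D_k(0,g_i)\quad\text{for all }i.\tag{5}$$

*Put $Q_0=Q(x_0)$. If $Q_0>0$, assume also that $\nabla k$ is 1-Lipschitz and that $\nabla f$ is $M$-Lipschitz on a convex set containing all $x_i$ and $x_i+a_i$. Then*

$$(T+1)\min_{i\le T}D_k(0,g_i)\le\sum_{i=0}^\infty D_k(0,g_i)\le\left(\sqrt{\frac{f(x_0)-f_\star+MQ_0/2}{\eta}}+\frac{M\gamma\sqrt{2Q_0}}{\eta}\right)^2.$$

The proof is in Appendix A.1.

**Remark 3.3.** Taking $Q=0$ and $b_i=0$ gives exactly Theorem 3.2 of [GP]. In general, $\gamma M$ may be arbitrarily large.

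For matrices the imbalance can increase, so we also need $\beta>0$. Overshooting then raises $f$, and the ensuing descent can raise $Q$ again. A lower bound on the curvature prevents this from continuing indefinitely. Following Davis & Drusvyatskiy (2019), we use a Moreau envelope in the potential.

**Theorem 3.4.** *Let $f\ge0$, $\rho>0$ and $0\le\alpha<1$, and suppose that for all $x,y$,*

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\tfrac\rho2f(x)^\alpha\|y-x\|^2.\tag{6}$$

*Let the run $x_{i+1}=x_i-t_ig_i$, with $t_i>0$, have a $\beta$-budget $Q$. Put $\kappa=4(1+\beta)/(1-\alpha)$, and assume that for all $i$,*

$$f(x_i+\kappa a_i)\le f(x_i)+\tfrac\kappa2\langle g_i,a_i\rangle,\qquad t_i\rho f(x_i)^\alpha\le\frac{1-\alpha}{2\kappa}.\tag{7}$$

*Define $E(x)=\min_y\{\frac2\rho f(y)^{1-\alpha}+\|x-y\|^2\}$. Then $E+2Q$ is nonincreasing along the run, and*

$$\sum_{i=0}^\infty\|x_{i+1}-x_i\|^2\le E(x_0)+2Q(x_0).$$

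The proof is in Appendix A.2. This theorem assumes neither bounded iterates nor any upper bound on the curvature along $b_i$.

## 4 Pairing Preconditioners and Overparametrized Objectives

We first confirm that products lie outside the theory based on descent.

**Proposition 4.1.** *Let $f(u,v)=\frac12(uv-c)^2$ with $c\in\mathbb R$. For every preconditioner and every $\gamma>0$, there are starting points with $f(x_0)$ arbitrarily small and $f(x_1)$ arbitrarily large. Moreover, $\nabla^2f$ is unbounded on $\{\nabla f=0\}$.*

The proof is in Appendix A.3.

### 4.1 Polynomials and Deep Diagonal Networks

Let $\odot$ denote the entrywise product in $\mathbb R^d$.

**Theorem 4.2.** *Let $\ell\in C^2(\mathbb R^d)$ and $q\ge2$. Assume that, for some positive constants $c,C,R$,*

$$\|\nabla^2\ell(\pi)\|\le C(1+\|\pi\|)^{q-2}\ \text{ for all }\pi,\qquad\langle\nabla\ell(\pi),\pi\rangle\ge c\|\pi\|^q\ \text{ for }\|\pi\|\ge R.$$

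*Let $f(w_1,\dots,w_K)=\ell(w_1\odot\cdots\odot w_K)$ and $n=Kq$. There are $\gamma_0,C_0>0$, depending only on $\ell$ and $K$, with the following property. For $1\le A\le n/(n-1)$, $\gamma\le\gamma_0$ and every $x_0$, DPGD with $k_A$ has bounded iterates and*

$$\sum_{i=0}^\infty D_{k_A}(0,g_i)\le C_0\left(\frac{(1+\|x_0\|)^n}{\gamma}+(1+\|x_0\|)^{2n-2}\right).$$

The proof is in Appendix A.4. The loss need not be convex: any polynomial whose leading form is positive away from the origin qualifies. The case $K=d=1$ covers the nonconstant univariate polynomials that are bounded below. The case $K=2$, $\ell(\pi)=\pi^2/2$ is the example in Figure 1 of [GP].

### 4.2 Matrix Factorization

Now let $x=(U,V)\in\mathbb R^{d_1\times r}\times\mathbb R^{d_2\times r}$, with arbitrary $d_1,d_2,r$.

**Theorem 4.3.** *Let $f(U,V)=\ell(UV^\top)$, where $\ell\ge0$ is convex with $L$-Lipschitz gradient. Assume that, for some $m,R>0$, we have $\ell(W)\ge\ell(0)+m\|W\|^2$ whenever $\operatorname{rank}W\le r$ and $\|W\|\ge R$. Let $1\le A\le4/3$ and*

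$$\gamma\le\gamma_0:=\frac{1}{896\left(2L\max\{R,(r/m^2)^{1/3}\}+\sqrt{2L\ell(0)}\right)}.$$

*Then, for every $x_0$, DPGD with $k_A$ has bounded iterates, $g_i\to0$, and*

$$\sum_{i=0}^\infty\|\nabla k_A(g_i)\|^2\le B:=\frac{5\|x_0\|^2+\sqrt{2\ell(0)/L}}{\gamma^2}.\tag{8}$$

*Consequently*

$$\min_{0\le i\le T}D_{k_A}(0,g_i)\le\frac{B}{T+1}$$

*whenever $T+1\ge2B$, and for every $T$ if $A=1$.*

The proof is in Appendix A.5. The theorem covers all smooth strongly convex losses, after adding a constant. It also covers least-squares matrix sensing whenever the measurement operator annihilates no nonzero matrix of rank at most $r$. The bound on $\sum\|x_{i+1}-x_i\|^2$ uses only $t_i\le\gamma_0\min\{1,\|g_i\|^{-2/3}\}$, so it also applies to gradient clipping.

For regression with generic data, we can identify the limit.

**Theorem 4.4.** *In Theorem 4.3, let $\ell(W)=\frac12\|WX-Y\|^2$. Assume that $XX^\top$ is invertible and that $YX^\top(XX^\top)^{-1/2}$ has full rank and distinct singular values. Then $x_i$ converges to a stationary point for every $x_0$. For Lebesgue-almost every $x_0$, the limit is a global minimizer at which $\|\nabla^2f\|_{\rm op}\le2/\gamma$.*

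The proof is in Appendix A.6.

## 5 Counterexamples

**The exponent.** The transition observed in [GP] is the exact threshold for convergence from every initialization at small step sizes.

**Proposition 5.1.** *Let $f$ be as in Theorem 4.2 and $n/(n-1)<A\le2$. For every $\gamma>0$, some run has $\|x_i\|\to\infty$ and $\|g_i\|\to\infty$. In particular, the exponent $4/3$ in Theorem 4.3 cannot be increased.*

**The initialization.** The leading term of (8) is optimal up to the factor 5.

**Proposition 5.2.** *Let $f=\frac12(uv-1)^2$, with $A,\gamma$ as in Theorem 4.3. Almost every run satisfies*

$$\sum_i\|\nabla k_A(g_i)\|^2\ge\frac{|u_0^2-v_0^2|-2/\gamma}{\gamma^2}.$$

**The depth.** Theorem 4.2 allows any depth, but Theorem 4.3 does not extend to a third layer.

**Theorem 5.3.** *There is a strongly convex quadratic $\ell$ on $\mathbb R^{3\times2}$ with the following property. Let $f=\ell(W_3W_2W_1)$, with $W_1,W_2\in\mathbb R^{2\times2}$. For every $A\in[1,2]$ and $0<\gamma\le10^{-3}$, DPGD has a bounded run with $\inf_i\|g_i\|>0$.*

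The proofs are in Appendices A.7 and A.8.

## 6 Conclusion

DPGD keeps its $O(1/T)$ nonconvex rate without descent, provided the unstable part of each step lowers a nonnegative quantity. For deep diagonal networks and two-layer factorizations, the imbalance is such a quantity, and one step size serves all initializations. We have not optimized the constants. Our counterexample leaves open whether deeper dense networks converge from *almost* every initialization.

## References

[GP] Anonymous. Gradient preconditioning for non-Lipschitz smooth nonconvex optimization. Manuscript.

S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.

P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1), 1989.

A. Bodard and P. Patrinos. Escaping saddle points without Lipschitz smoothness: The power of nonlinear preconditioning. *NeurIPS*, 2025.

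A. Crăciun and D. Ghoshdastidar. On the convergence of gradient descent for large learning rates. arXiv preprint, 2024.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29(1), 2019.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

E. Gan. Product-stability: Provable convergence for gradient descent on the edge of stability. arXiv:2604.02653, 2026.

D. Iwade, S. Takahashi, and A. Takeda. Linesearch-free nonlinearly preconditioned GD with semiautomatic geometry design. arXiv:2609.34288, 2026.

I. Kreisler, M. S. Nacson, D. Soudry, and Y. Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. *ICML*, 2023.

E. Laude and P. Patrinos. Anisotropic proximal gradient. arXiv:2210.15531, 2022.

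J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 2019.

H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.

S. Liang and G. Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351, 2025.

C. Maddison, D. Paulin, Y. W. Teh, and A. Doucet. Dual space preconditioning for gradient descent. *SIAM J. Optim.*, 31(1), 2021.

J. Moon. State-dependent Lyapunov analysis of rank-1 matrix factorization. arXiv:2604.26993, 2026.

K. Oikonomidis, J. Quan, E. Laude, and P. Patrinos. Nonlinearly preconditioned gradient methods under generalized smoothness. *ICML*, 2025a.

K. Oikonomidis, J. Quan, and P. Patrinos. Nonlinearly preconditioned gradient methods: Momentum and stochastic analysis. *NeurIPS*, 2025b.

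Y. Wang, M. Chen, T. Zhao, and M. Tao. Large learning rate tames homogeneity: Convergence and balancing effect. *ICLR*, 2022.

J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training. *ICLR*, 2020.

S. Y. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## A Appendix

When discussing a single step, we drop the index and mark the next iterate with a prime.

### A.1 Proof of Theorem 3.2

By (4), $\sum\|b_i\|^2\le Q_0$. If $Q_0=0$, all $b_i$ vanish and we sum (5). Otherwise, Lipschitz continuity of $\nabla f$ gives

$$f(x+a+b)\le f(x+a)+\langle g,b\rangle+M\|a\|\|b\|+\tfrac M2\|b\|^2.$$

Orthogonality and (2) give $\|a\|^2\le\gamma^2\|\nabla k(g)\|^2\le2\gamma^2D_k(0,g)$. Put $S=\sum_{i\le T}D_k(0,g_i)$. Using (5), summing, and applying Cauchy–Schwarz,

$$\eta S\le f(x_0)-f_\star+\tfrac M2Q_0+M\gamma\sqrt{2Q_0S}.$$

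Finally, $S\le c_1+c_2\sqrt S$ implies $\sqrt S\le\sqrt{c_1}+c_2$. Let $T\to\infty$. □

### A.2 Proof of Theorem 3.4

Let $y$ attain the minimum in $E(x)$, and put $F=f(x)^\alpha$. Then $f(y)\le f(x)$, so $f(y)\le Ff(y)^{1-\alpha}$. By (6), for any $z$,

$$\begin{aligned}\langle g,x-y\rangle&\ge f(x)-f(y)-\tfrac\rho2F\|x-y\|^2\ge f(x)-\tfrac\rho2FE(x)\\&\ge f(x)-Ff(z)^{1-\alpha}-\tfrac\rho2F\|x-z\|^2\\&\ge(1-\alpha)\big(f(x)-f(z)\big)-\tfrac\rho2F\|x-z\|^2.\end{aligned}$$

The last line is the weighted AM–GM inequality. Take $z=x+\kappa a$. Since $t\langle g,a\rangle=-\|a\|^2$, condition (7) yields

$$2t\langle g,x-y\rangle\ge\big((1-\alpha)\kappa-t\rho F\kappa^2\big)\|a\|^2\ge2(1+\beta)\|a\|^2.$$

Using $y$ as a competitor in $E(x')$,

$$E(x')\le E(x)-2t\langle g,x-y\rangle+\|a\|^2+\|b\|^2\le E(x)-(1+2\beta)\|a\|^2+\|b\|^2.$$

Adding twice (4) shows that $E+2Q$ drops by at least $\|a\|^2+\|b\|^2=\|x'-x\|^2$. As $E+2Q\ge0$, the result follows by summation. □

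### A.3 Proof of Proposition 4.1

Take $u_0=M$ and $v_0=(c+1/M)/M$, and let $M\to\infty$. Then $f(x_0)\to0$ and $g_0=(v_0/M,1)\to(0,1)$. The gradient of a differentiable convex function is continuous, and strict convexity gives $\partial_2k(0,1)>0$. Hence $u_1\to\infty$ and $v_1\to-\gamma\partial_2k(0,1)\ne0$, so $f(x_1)\to\infty$. At the minimizer $(M,c/M)$ we have $\partial_v^2f=M^2$. □

### A.4 Proof of Theorem 4.2

Constants depend only on $\ell$ and $K$, and $\gamma\le1$ is taken small in terms of them. Assume $R\ge1$. The loss is bounded below, since it increases along rays outside a ball. Put

$$\pi=w_1\odot\cdots\odot w_K,\quad G=\nabla\ell(\pi),\quad\lambda=(1+\|\pi\|)^{1/K},\quad\Gamma=(1+\|g\|^2)^{1/(2n-2)}.$$

Then $\|G\|\le C\lambda^{n-K}$, $\|g\|\le\Gamma^{n-1}$, and $t\le\gamma\Gamma^{2-n}$ by (1).

For every layer $l$ and coordinate $j$, we have $w_{lj}\,\partial f/\partial w_{lj}=G_j\pi_j$. Choosing the smallest factor in each coordinate gives $\langle G,\pi\rangle\le\sqrt d\,\|\pi\|^{1/K}\|g\|$. The growth assumption therefore implies

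$$\lambda\le C\Gamma,\qquad t\lambda^{n-2}\le C\gamma.\tag{9}$$

Call coordinate $j$ *balanced* if $\min_lw_{lj}^2\ge\frac12\max_lw_{lj}^2$. Let $a$ be the part of the step in the balanced coordinates, and let $b$ be the rest. Define

$$Q=2K\sum_jQ_j,\qquad Q_j=\sum_l\big(\max_hw_{hj}^2-w_{lj}^2\big).$$

**The budget.** If $K=1$, then $Q=0$ and $b=0$. Let $K\ge2$. Fix $j$, suppress it from the factors, and order them so that $|w_1|\ge\dots\ge|w_K|$. For $l\ge2$ put $P_l=\prod_{h\ne1,l}w_h$ and $e_l=tG_jP_l$. Then $w_1'=w_1-e_lw_l$ and $w_l'=w_l-e_lw_1$. This gives the identity familiar from scalar networks (Kreisler et al., 2023):

$$w_1'^2-w_l'^2=(1-e_l^2)(w_1^2-w_l^2).$$

Since $|P_l|\le|w_1|^{K-2}$ and $|G_jP_lw_1|\le\|g\|$,

$$|G_jP_l|^{K-1}\le|G_j|\,\|g\|^{K-2}\le C\Gamma^{n-K+(n-1)(K-2)}=C\Gamma^{(n-2)(K-1)}.$$

Thus $|e_l|\le C\gamma\le1$. The first factor remains largest, and $Q_j-Q_j'=\sum_{l\ge2}e_l^2(w_1^2-w_l^2)\ge0$.

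If $j$ is not balanced, the decrease is at least $\frac12e_K^2w_1^2=\frac12(w_K'-w_K)^2$. The smallest factor moves the most, so this is at least $\frac1{2K}\sum_l(w_l'-w_l)^2$. Hence $Q$ is a $0$-budget.

**Condition (5).** Factors in balanced coordinates have magnitude at most $\sqrt2\lambda$. Therefore $\|a\|\le Ct\lambda^{n-1}\le C\gamma\lambda$. Along the segment from $x$ to $x+a$, these factors stay below $2\lambda$ and the product has norm at most $C\lambda^K$. On this segment, the Hessian in the balanced variables has norm at most $C\lambda^{n-2}\le1/t$, by (9). With (2),

$$f(x+a)+\langle g,b\rangle\le f(x)-t\|g\|^2+\frac{\|a\|^2}{2t}\le f(x)-\frac t2\|g\|^2\le f(x)-\frac\gamma2D_{k_A}(0,g).$$

**Boundedness.** Let $\Phi=\|x\|^2+Q$. Since $\langle g,x\rangle=K\langle G,\pi\rangle$ and $\|a\|^2\le C\gamma t\lambda^n$,

$$\Phi'\le\Phi-2Kt\langle G,\pi\rangle+C\gamma t\lambda^n.$$

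If $\|\pi\|\ge R$, this gives $\Phi'\le\Phi$. Otherwise $\|x\|^2\le K\sum_j(Q_j+|\pi_j|^{2/K})\le Q/2+C$, so $\Phi'\le\frac32Q_0+C$. Hence all $x_i$ and $x_i+a_i$ have norm at most $C(1+\|x_0\|)$.

Now apply Theorem 3.2 with $\eta=\gamma/2$, $Q_0\le C\|x_0\|^2$, $M\le C(1+\|x_0\|)^{n-2}$ and $f(x_0)-f_\star\le C(1+\|x_0\|)^n$. □

### A.5 Proof of Theorem 4.3

Put $W=UV^\top$, $w=\|W\|_{\rm op}$ and $G=\nabla\ell(W)$. Then $g=(GV,G^\top U)$, and $\|G\|\le\sqrt{2L\ell(W)}$ because $\ell$ is nonnegative and $L$-smooth. Let $\mu=U^\top U-V^\top V$ be the imbalance, with positive and negative parts $\mu_\pm=(|\mu|\pm\mu)/2$.

**Step 1: the factors are controlled by $\mu$ and $w$.** We claim that

$$U^\top U\preceq\mu_++wI,\qquad V^\top V\preceq\mu_-+wI.\tag{10}$$

Let $N=U^\top U+V^\top V$. For every vector $\xi$,

$$\xi^\top(N^2-\mu^2)\xi=4\langle U\xi,WV\xi\rangle\le2w\,\xi^\top N\xi.$$

Thus $(N-wI)^2\preceq\mu^2+w^2I\preceq(|\mu|+wI)^2$. The matrix square root is monotone on positive semidefinite matrices, so $N-wI\preceq|N-wI|\preceq|\mu|+wI$. Adding or subtracting $\mu$ proves (10).

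**Step 2: the effective step size.** Let $\Pi$ project onto the positive eigenspace of $\mu$. By (10), $\|V\Pi\|^2+\|U(I-\Pi)\|^2\le rw$. Hence

$$\langle G,W\rangle=\langle G^\top U,V\Pi\rangle+\langle GV,U(I-\Pi)\rangle\le\|g\|\sqrt{r\|W\|}.$$

If $\|W\|\ge R$, convexity gives $\langle G,W\rangle\ge\ell(W)-\ell(0)\ge m\|W\|^2$. In all cases, therefore,

$$\|W\|\le\max\{R,\ (r/m^2)^{1/3}\|g\|^{2/3}\}.\tag{11}$$

Smoothness gives $\sqrt{2L\ell(W)}\le\sqrt{2L\ell(0)}+L\|W\|$. Since $A\le4/3$, we have $t\le\gamma\min\{1,\|g\|^{-2/3}\}$. By the choice of $\gamma_0$,

$$t\big(Lw+\sqrt{2L\ell(W)}\big)\le1/896.\tag{12}$$

**Step 3: $Q=2\|\mu\|_*$ is a $6$-budget.** Let $P_+$ and $P_-$ be the spectral projectors of $\mu$ for $(w,\infty)$ and $(-\infty,-w)$, and let $P_0=I-P_+-P_-$. Split the step orthogonally as

$$\begin{aligned}b&=(b_U,b_V)=-t\,(GVP_-,\ G^\top UP_+),\\a&=(a_U,a_V)=-ts,\qquad s=(s_U,s_V)=\big(GV(I-P_-),\ G^\top U(I-P_+)\big).\end{aligned}$$

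The terms of first order in $t$ cancel in $\mu'$, so

$$\begin{aligned}\mu'&=\mu+(a_U+b_U)^\top(a_U+b_U)-(a_V+b_V)^\top(a_V+b_V)\\&=(\mu P_+-b_V^\top b_V)+(\mu P_-+b_U^\top b_U)+\mu P_0+\mathcal E,\end{aligned}$$

where the terms involving $a$ satisfy $\|\mathcal E\|_*\le2\|a\|\|b\|+\|a\|^2$.

By (10), $P_+U^\top UP_+\preceq2\mu P_+$. With (12), this gives $b_V^\top b_V\preceq2t^2\|G\|^2\mu P_+\preceq\mu P_+$. The first bracket is therefore positive semidefinite, and its nuclear norm is $\|\mu P_+\|_*-\|b_V\|^2$. Symmetrically, the second bracket is negative semidefinite, with nuclear norm $\|\mu P_-\|_*-\|b_U\|^2$. Hence

$$\|\mu'\|_*\le\|\mu\|_*-\|b\|^2+2\|a\|\|b\|+\|a\|^2\le\|\mu\|_*-\tfrac12\|b\|^2+3\|a\|^2.$$

**Step 4: conditions (6) and (7).** For any increment $\delta=(\delta_U,\delta_V)$, convexity of $\ell$ gives

$$f(x+\delta)\ge f(x)+\langle g,\delta\rangle+\langle G,\delta_U\delta_V^\top\rangle\ge f(x)+\langle g,\delta\rangle-\tfrac12\|G\|\|\delta\|^2.$$

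So (6) holds with $\alpha=1/2$ and $\rho=\sqrt{2L}$. Then $\kappa=56$, and (12) implies the second condition in (7).

For the first condition, put $\tau=56t$. By (12), $\tau Lw\le1/16$ and $\tau\|G\|\le1/16$. Moving to $x-\tau s$ changes the product by

$$H=-\tau(s_UV^\top+Us_V^\top)+\tau^2s_Us_V^\top.$$

By (10), both $U(I-P_+)$ and $V(I-P_-)$ have operator norm at most $\sqrt{2w}$. Consequently

$$\|H\|\le\tau\sqrt{2w}\,\big(\|s_U\|+\|s_V\|+\tau\|G\|\|s_U\|\big)\le2\tau\sqrt{2w}\,\|s\|.$$

Smoothness of $\ell$ now gives

$$f(x-\tau s)-f(x)\le\langle G,H\rangle+\tfrac L2\|H\|^2\le-\tau\|s\|^2\big(1-\tfrac12\tau\|G\|-4\tau Lw\big)\le-\tfrac\tau2\|s\|^2.$$

The right side equals $\frac\kappa2\langle g,a\rangle$.

**Step 5: conclusion.** We have $2Q(x_0)\le4\|x_0\|^2$. Taking $y=0$ gives $E(x_0)\le\sqrt{2\ell(0)/L}+\|x_0\|^2$. Theorem 3.4 now proves (8) and shows that $\|\mu_i\|_*$ is bounded.

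Since $\|\nabla k_A(p)\|^2\ge\|p\|^2/(1+\|p\|^2)$, we obtain $g_i\to0$ and $\sum\|g_i\|^2<\infty$. By (11), $W_i$ is bounded. By (10), so is $x_i$.

If $T+1\ge2B$, some $i\le T$ has $\|\nabla k_A(g_i)\|^2\le B/(T+1)\le1/2$. For this index, $D_{k_A}(0,g_i)\le\frac12\|g_i\|^2\le\|\nabla k_A(g_i)\|^2$. If $A=1$, then $D_{k_1}(0,p)=1-(1+\|p\|^2)^{-1/2}\le\|\nabla k_1(p)\|^2$ for every $p$. □

### A.6 Proof of Theorem 4.4

The description of the stationary points goes back to Baldi & Hornik (1989). The avoidance argument follows Lee et al. (2019), with invertibility of the update replaced by a null-preimage property, as in Crăciun & Ghoshdastidar (2024). We include both arguments for completeness.

**Stationary points.** We prove two properties. First, the stationary set is locally a smooth manifold whose tangent space is $\ker\nabla^2f$. Second, $\nabla^2f$ has a negative eigenvalue at every stationary point that is not a global minimizer.

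Both properties survive invertible linear changes of variables. We may thus assume $f=\frac12\|UV^\top-Z\|^2$, where $d_1\ge d_2$ and $Z$ is diagonal with entries $\sigma_1>\dots>\sigma_{d_2}>0$.

At a stationary point, $G=W-Z$ satisfies $GV=0$ and $G^\top U=0$. So $W$ and $-G$ have orthogonal row spaces and orthogonal column spaces, and their singular value decompositions combine into one for $Z$. Hence $W=\sum_{j\in S}\sigma_je_je_j^\top$ for some $S\subseteq\{1,\dots,d_2\}$. For $j\in S^c=\{1,\dots,d_2\}\setminus S$, the rows $u_j$ and $v_j$ vanish. Conversely, these conditions imply stationarity.

Let $\hat U,\hat V$ consist of the remaining rows. Since $\hat V$ has full row rank, $\psi(\hat U,\hat V)=\hat U\hat V^\top$ is a submersion. Each $S$ that occurs therefore gives a closed smooth manifold, and these manifolds are disjoint. The Hessian form in a direction $(\dot U,\dot V)$ is

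$$\big\|D\psi[\dot{\hat U},\dot{\hat V}]\big\|^2+\sum_{j\in S^c}\big(\|V\dot u_j\|^2+\|U\dot v_j\|^2-2\sigma_j\langle\dot u_j,\dot v_j\rangle\big).$$

The $j$-th block is singular only if $\sigma_j^2$ is an eigenvalue of $U^\top UV^\top V$. The nonzero eigenvalues of this matrix are $\sigma_l^2$ for $l\in S$. So all blocks are nonsingular, which proves the first property.

If the point is not a global minimizer, then $S$ does not consist of the $\min\{r,d_2\}$ leading indices, by the Eckart–Young theorem. Hence, for some $j\in S^c$, the matrix $U^\top UV^\top V$ has an eigenvalue, possibly zero, below $\sigma_j^2$. If the $j$-th block were positive definite, its Schur complement would force all these eigenvalues above $\sigma_j^2$. Being nonsingular, the block has a negative eigenvalue.

**Every run converges.** By Appendix A.5, the run has a stationary cluster point $\bar x$, and $\sum\|g_i\|^2<\infty$. Near $\bar x$, the nearest-point projection $P$ onto the stationary manifold is smooth. With $\xi=x-P(x)$,

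$$g=\nabla^2f(P(x))\,\xi+O(\|\xi\|^2).$$

This Hessian maps the normal space invertibly onto itself, and $DP(P(x))$ annihilates the normal space. Hence $\|\xi\|=O(\|g\|)$ and $DP(x)g=O(\|g\|^2)$. It follows that

$$\|P(x_{i+1})-P(x_i)\|\le C\|g_i\|^2,\qquad\|x_i-P(x_i)\|\le C\|g_i\|.$$

Start at an iterate close enough to $\bar x$, and late enough that the tail of $\sum\|g_i\|^2$ is small. By induction, the run stays in the neighborhood. Then $P(x_i)$ is Cauchy, and $x_i$ converges.

**Almost every limit is stable.** Let $\Psi$ be the update map. At a stationary point, $D\Psi=J:=I-\gamma\nabla^2f$. Call the point unstable if $J$ has an eigenvalue of modulus greater than 1. Let $\nu>1$ be the smallest such modulus. Split vectors orthogonally as $\delta^u+\delta^c$, according to eigenvalues of modulus greater than 1 or at most 1.

Choose an open ball around the point on which $\Psi-J$ is $\epsilon$-Lipschitz, where $\nu-2\epsilon>1+2\epsilon$. If two points of the ball differ by $\delta$ with $\|\delta^u\|>\|\delta^c\|$, their images satisfy

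$$\|\delta'^u\|\ge(\nu-2\epsilon)\|\delta^u\|>(1+2\epsilon)\|\delta^u\|\ge\|\delta'^c\|.$$

The two runs therefore cannot both stay in the ball forever. So the points whose runs stay form a Lipschitz graph over a subset of a proper subspace, which is a null set. Countably many such balls cover all unstable points.

The map $\Psi$ is analytic, and $\det D\Psi(0)\ne0$ because $\gamma\|\nabla^2f(0)\|_{\rm op}\le\gamma\sqrt{2L\ell(0)}<1$. Thus $\Psi$ is a local diffeomorphism outside a null set, and preimages of null sets are null. Almost every run therefore has a limit that is not unstable, meaning $0\preceq\nabla^2f\preceq(2/\gamma)I$. Such a limit is a global minimizer. □

### A.7 Proofs of Propositions 5.1 and 5.2

For Proposition 5.1, start with $w_1=\dots=w_K$. The iteration preserves this equality, and it implies $\|\pi\|\ge c\|x\|^K$. For large $\|x\|$, the identity $\langle g,x\rangle=K\langle G,\pi\rangle$ then gives $\|g\|\ge c\|x\|^{n-1}$. Since $(n-1)(A-1)>1$, the step has length at least $c\gamma\|x\|^{(n-1)(A-1)}\ge3\|x\|$. So the norm at least doubles at every step from a large enough start. □

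For Proposition 5.2, the Hessian at a minimizer has operator norm $u^2+v^2$. By Theorem 4.4, almost every limit thus has $|u^2-v^2|\le2/\gamma$. Each step changes $u^2-v^2$ by at most $\gamma^2\|\nabla k_A(g_i)\|^2$. □

### A.8 Proof of Theorem 5.3

We construct a run that alternates between two unstable regimes and regains the imbalance it loses when switching. Take

$$2\ell(W)=(W_{11}-1)^2+(W_{21}-W_{32}-1)^2+(W_{32}-\tfrac12)^2+W_{12}^2+W_{22}^2+W_{31}^2.$$

The subspace

$$W_1=W_2=\begin{pmatrix}z&0\\0&s\end{pmatrix},\qquad W_3=\begin{pmatrix}u&0\\0&s\end{pmatrix},\quad u\in\mathbb R^2,$$

is invariant. Put $\sigma=s^3$, $y=(1,1+\sigma)$, $M=\|u\|$, $p=\langle u,y\rangle/M$ and $\zeta=\sqrt M z$. The iteration is

$$u'=(1-tz^4)u+tz^2y,\qquad z'=z\big(1-tM(\zeta^2-p)\big),\qquad s'=s-ts^2h,\tag{13}$$

where $h=\frac12+2\sigma-z^2u_2$. We write $\Delta$ for the change in one step.

Fix $\gamma$, and let $N$ be a large multiple of 100. Implied constants depend only on $\gamma$, and $o(1)$ refers to $N\to\infty$. Call a state *admissible* if

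$$u=u_1(1,1+\omega),\quad u_1>0,\quad0\le\omega\le1,\quad0<s\le1,\quad M\ge N^{3/4}/2.$$

Then $1\le p\le\sqrt5$. With $\epsilon=18/(\gamma M)$, define two windows for $\zeta$, both contained in $[0,2)$:

$$\text{low: }[0,\epsilon],\qquad\text{high: }\big[\sqrt{p-\epsilon},\sqrt{p+\epsilon}\big].$$

The *schedule* repeats a period of $N$ low iterates followed by $1001N$ high iterates.

**Step 1: one step from an admissible state in a window.** In the low window, $1/3\le h\le3$. In the high window,

$$h=\chi(\sigma-\omega)+\sigma-\tfrac12+O(1/M),\qquad\chi=\frac1{1+(1+\omega)^2}\in[\tfrac15,\tfrac12].$$

There $|h|\le3$, with $h\le-1/25$ if $\sigma\le0.3$ and $h>0$ if $\sigma\ge0.9$.

In both windows $\|g\|^2=3s^4h^2+o(1)$, so $\gamma/6\le t\le\gamma$. Also $\|\Delta u\|=O(1/M)$, $|\Delta\omega|=O(M^{-2})$ and $|\Delta\sigma|<0.01$. By (13), $\omega'$ is a convex combination of $\omega$ and $\sigma$. The signs of $h$ give $0<s'\le1$. So the step preserves admissibility, except possibly for the lower bound on $M$.

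Since $tM\epsilon\ge3$, equation (13) sends one endpoint of each window to $\zeta'\le0$ and the other to $\zeta'\ge3-o(1)\ge2$.

**Step 2: one period.** Suppose a run follows the schedule from an admissible start of a period, with $\sigma\ge0.29$ and $M\ge0.9N^{3/4}$. During the period, $u$ moves by $O(N/M)=o(M)$. So the states remain admissible, $M$ is constant up to a factor $1+o(1)$, and $\omega$ changes by $o(1)$. We claim that, over a completed period,

$$\sum\|\Delta u\|^2=\Theta(N/M^2),\qquad\sum|\Delta z|^2=\Theta(1/M).\tag{14}$$

For the first estimate, note that $\Delta(1/s)=th/(1-tsh)$ has magnitude at most $4\gamma$. It is at least $\gamma/18$ in the low window. It is at most $-\gamma/200$ in the high window when $\sigma\le0.3$.

After the low phase, $\gamma N/18\le1/s\le5\gamma N$. Hence $\sigma\le0.04$ for the first $N/100$ high iterates. Within $1000N$ high steps, $\sigma$ exceeds $0.3$. It then stays at least $0.29$ through the start of the next period. As $\omega$ is nearly constant, at least $N/100$ high iterates have $|\sigma-\omega|\ge0.1$. At each of them, the component of $\Delta u$ orthogonal to $u$ has length $tz^2\sqrt\chi\,|\sigma-\omega|\ge c/M$. This proves the first estimate.

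For the second, each of the two switches has $|\Delta z|^2=\Theta(1/M)$. A step within the low phase has $|\Delta z|^2=O(M^{-3})$. A step within the high phase has $|\Delta z|^2=O(M^{-3}+|\Delta s|^2/M)$. Since $N/M^2=o(1)$, it remains to show that $\sum|\Delta s|^2=O(1)$ over the high phase.

Let $F(\omega,s)=\frac\chi2(s^3-\omega)^2+\frac12(s^3-\frac12)^2$. It is smooth on $[0,1]^2$, with $\partial_s^2F\le20$. In the high window, $\partial_sF=-3\Delta s/t+O(1/M)$. Therefore

$$\Delta F\le-(3/\gamma-10)|\Delta s|^2+O(|\Delta s|/M)+O(M^{-2})\le-|\Delta s|^2+O(M^{-2}).$$

Summing proves (14).

**Step 3: all periods.** Start with $\omega=0$, $s=1$ and $M=N^{3/4}$. By (13), $\langle u,\Delta u\rangle=z\Delta z$, so

$$\Delta(M^2-z^2)=\|\Delta u\|^2-|\Delta z|^2.$$

By (14), the change in $M^2-z^2$ over a period is $o(1)$. For suitable constants $c,C>0$, it is positive if $M\le cN$ and negative if $M\ge CN$. At the starts of periods, $M^2-z^2$ therefore stays between its initial value and $(CN)^2+1$, and Step 2 applies repeatedly.

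Thus a run that follows the schedule before time $i$ is admissible at time $i$. A run that follows it forever is bounded.

**Step 4: existence.** Vary only $\zeta_0\in J_0=[0,2]$. Suppose $J_i$ is a closed interval of initial values whose runs follow the schedule before time $i$. Suppose also that $\zeta_i$ takes a value at most 0 and a value at least 2 on $J_i$.

By Step 3, the endpoints $\zeta_-<\zeta_+$ of the scheduled window are continuous on $J_i$ and lie in $[0,2)$. So $(\zeta_i-\zeta_-)/(\zeta_+-\zeta_-)$ maps some closed subinterval $J_{i+1}$ onto $[0,1]$. By the last assertion of Step 1, $J_{i+1}$ satisfies the induction hypothesis. Any point of $\bigcap_iJ_i$ gives a bounded run that follows the schedule forever.

Suppose this run had $\inf_i\|g_i\|=0$. Then some sequence of its iterates would converge to a fixed point of the update. By continuity, the $1002N$ iterates following each of them would approach the same point. But every such stretch contains both a state with $\zeta\le1/4$ and a state with $\zeta\ge3/4$, a contradiction. □
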